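\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inr}[1]{\bigl< #1 \bigr>}
\newcommand{\eps}{\varepsilon}
\newcommand{\ex}{{\rm ex}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Question}[Theorem]{Question}
\numberwithin{equation}{section}

\def \proof {\noindent {\bf Proof.}\ \ }
\def \endproof
{{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{The number of heavy-tailed measurements needed for efficient sparse recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mendelson showed that column normalization does not free basis pursuit from moment assumptions. We show that for random vectors with dependent coordinates no polynomial-time procedure is free of them, and we determine the price. Suppose that the measurement vectors are iid, satisfy a small-ball condition, and have coordinates that are bounded in $L_p$ for a fixed $1<p<\infty$. Exhaustive search recovers all $s$-sparse vectors stably from $\sim s\log(ed/s)$ measurements. We prove that a linear program does so from $\sim s^{\gamma}\log d$ measurements, where $\gamma=\frac32+\frac{1}{2(p-1)}$, and that no polynomial-time algorithm achieves a smaller exponent unless $k$-clique has a randomized fixed-parameter algorithm. For a single binary vector and noiseless data the sharp exponent is $\frac{p}{2(p-1)}$ when $1<p\leq 2$, and almost $d$ measurements are needed when $p=1$. Under the same worst-case hypothesis, a good column normalization cannot be computed even when one exists.
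\end{abstract}

\section{Introduction}
A vector in $\R^d$ that has few nonzero coordinates is determined by far fewer than $d$ linear measurements. What makes \emph{sparse recovery} useful is that for many random measurements the vector can also be computed from them quickly; see \cite{FR} for background. This article asks whether the second fact follows from the first when the measurements are heavy-tailed.

Write $\Sigma_s$ for the set of vectors with at most $s$ nonzero coordinates. An $m\times d$ matrix $\Gamma$ has the \emph{exact reconstruction property of order $s$} if each $v\in\Sigma_s$ is the only solution of the \emph{basis pursuit} problem
$$
\min\|t\|_1 \ \ \ {\rm subject \ to} \ \ \ \Gamma t=\Gamma v .
$$
The \emph{matrix generated by} a random vector $X=(x_j)_{j=1}^d$ is the matrix whose rows are $m$ independent copies of $X$. We work in the setting of Lecu\'e and Mendelson \cite{LM}, which allows the coordinates of $X$ to be dependent.

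\begin{Definition} \label{def:class}
The random vector $X$ satisfies the small-ball condition with constant $\kappa>0$ if
$$
\Pr\bigl(|\inr{X,t}|\geq \kappa\|t\|_2\bigr)\geq\kappa \ \ \ {\rm for \ every \ } t\in\R^d .
$$
It belongs to the class ${\cal X}(p,\kappa)$ if, in addition, $\|x_j\|_{L_p}\leq 1$ for $1\leq j\leq d$.
\end{Definition}

\begin{Theorem}[\cite{LM}] \label{thm:LM}
Let $X$ satisfy the small-ball condition with constant $\kappa$, and let $\Gamma$ be the matrix generated by $X$.
\begin{description}
\item{$\bullet$} If $m\geq c_1(\kappa)s\log(ed/s)$ then, with high probability, $\|\Gamma t\|_2\geq c_2(\kappa)\sqrt{m}\|t\|_2$ for all $t\in\Sigma_{2s}$.
\item{$\bullet$} If also $\|x_j\|_{L_2}=1$ and $\|x_j\|_{L_q}\leq L\sqrt q$ for all $j$ and all $2\leq q\leq c_3\log d$, and if $m\geq c_4(\kappa,L)s\log(ed/s)$, then, with high probability, $\Gamma$ has the exact reconstruction property of order $s$.
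\end{description}
\end{Theorem}

By the first part, a search over all supports succeeds without any moment assumption. The $\log d$ moments in the second part serve only to bound the Euclidean norms of the columns, and Lecu\'e asked whether a few moments would do once the columns are normalized. Mendelson \cite{Men} showed that they would not. His example has iid entries with rare, very large values, and after normalization two columns that peak in the same row are almost parallel. The basis pursuit lower bound in \cite{LM} is of a similar nature.

These examples rule out two specific procedures. They leave open the possibility that a cleverer normalization, or a different algorithm altogether, needs only a few moments. To discuss arbitrary algorithms we use the following notion.

\begin{Definition} \label{def:stable}
An algorithm achieves stable reconstruction of order $s$ and constant $L$ for the matrix $\Gamma$ if, whenever $v\in\Sigma_s$ and $\|y-\Gamma v\|_\infty\leq\sigma$, its output $\hat v$ on the input $(\Gamma,y,s,\sigma)$ satisfies $\|\hat v-v\|_2\leq L\sigma$. A randomized algorithm has to do so with probability at least $2/3$ on each such input.
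\end{Definition}

In the first part of Theorem \ref{thm:LM}, exhaustive search achieves this with the constant $2/c_2(\kappa)$.

\begin{Question} \label{qu:main}
Fix $p$ and $\kappa$. Is there a polynomial-time algorithm that, for every $X\in{\cal X}(p,\kappa)$, achieves stable reconstruction of order $s$ from $m\sim s\log(ed/s)$ measurements? If not, how many measurements are needed?
\end{Question}

A negative answer has to rest on a complexity assumption. Ours is the randomized form of ${\rm FPT}\neq{\rm W}[1]$:
\begin{description}
\item{(H)} There is no randomized algorithm that, for some constant $c$ and some function $f$, decides in time $f(k)n^c$ whether a graph on $n$ vertices contains a $k$-clique.
\end{description}
This is a statement about worst-case inputs, and it follows from the randomized exponential time hypothesis \cite{CHKX}.

Our main result answers Question \ref{qu:main} negatively for every fixed $p$. From here on $p'=p/(p-1)$ and $\kappa_0=1/12$. Algorithms may be randomized, and they need only handle rational inputs.

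\begin{Theorem} \label{thm:main}
Assume (H). Let $1<p<\infty$, $C\geq1$ and
$$
\gamma<1+\frac{p'}{2}=\frac32+\frac{1}{2(p-1)} .
$$
Then no polynomial-time algorithm has the following property: for all $s\leq d$, all $m\geq Cs^\gamma\log^Cd$ and all $X\in{\cal X}(p,\kappa_0)$, with probability at least $1/2$ it achieves stable reconstruction of order $s$ and constant $m^C$ for the matrix generated by $X$.
\end{Theorem}

Thus two moments cost $s^2$ measurements, four moments cost $s^{5/3}$, and no fixed number of moments brings the cost below $s^{3/2}$. With fewer than two moments, a gap appears even for a single vector and noiseless data.

\begin{Theorem} \label{thm:single}
Assume (H). Consider the task of computing $v$ from $(\Gamma,\Gamma v,s)$, with probability at least $1/2$, for each fixed $v\in\Sigma_s\cap\{0,1\}^d$ and each $X\in{\cal X}(p,\kappa_0)$.
\begin{description}
\item{$\bullet$} If $1<p\leq2$, $\gamma<p'/2$ and $C\geq 1$, no polynomial-time algorithm performs this task for all $s\leq d$ and $m\geq Cs^\gamma\log^Cd$.
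\item{$\bullet$} If $p=1$ and $\theta>0$, no polynomial-time algorithm performs it for all large $d$, all $s\leq d^\theta$ and all $m\geq d^{1-\theta}$.
\end{description}
\end{Theorem}

The same construction applies to the problem of choosing a normalization for a given matrix. It shows that the best one cannot be approximated in any useful sense.

\begin{Theorem} \label{thm:normalization}
Assume (H) and let $0<\theta<1/2$. Call an $m\times d$ matrix $\Gamma$ normalizable if $\Gamma D$ has the exact reconstruction property of order $d^{1-\theta}$ for some positive diagonal matrix $D$. No polynomial-time algorithm computes $v$ from $(\Gamma,\Gamma v)$ for all normalizable $\Gamma$ with entries in $\{-1,0,1\}$ and all $d^\theta$-sparse $v\in\{0,1\}^d$. In particular, one cannot find in polynomial time a normalization of such a matrix that has the exact reconstruction property of order $d^\theta$.
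\end{Theorem}

To our knowledge, earlier lower bounds against all efficient algorithms are of two kinds. Some, such as \cite{ZWJ}, use a worst-case assumption and a design that is not random. The others concern iid rows and rely on planted problems or on lattice problems: see \cite{BB} for regression with adversarial corruptions, and \cite{BDT,GVV,KKMR} for correlated Gaussian designs. Theorems \ref{thm:main} and \ref{thm:single} concern iid rows, use only (H), and give sharp polynomial thresholds in the number of measurements. The closest result to Theorem \ref{thm:normalization} is in \cite{KKMR}, where rescalings are computed for a class of Gaussian designs at a quadratic cost in the sparsity, and low-degree evidence is given that this cost is necessary. Rescalings that optimize a verifiable sufficient condition were studied in \cite{JN}.

\begin{Remark}
The random vectors we construct can be sampled efficiently, and the proofs are unchanged if the algorithm is told their law. They have dependent coordinates and are far from isotropic, so we claim nothing about iid entries. Also, the proof of Theorem \ref{thm:main} uses stability, though only against polynomially small noise. For noiseless data our only lower bound is Theorem \ref{thm:single}.
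\end{Remark}

Finally, the exponents in Theorems \ref{thm:main} and \ref{thm:single} are attained.

\begin{Theorem} \label{thm:upper}
Let $1<p<\infty$, let $X\in{\cal X}(p,\kappa)$ and let $\Gamma$ be the matrix generated by $X$.
\begin{description}
\item{(1)} If $m\geq c(p,\kappa)s^{1+p'/2}\log(2d)$ then, with probability at least $1-1/d$, a linear program achieves stable reconstruction of order $s$ and constant $4/\kappa^2$.
\item{(2)} If $p\leq2$, $\nu$ is a positive integer and $m\geq c(p,\kappa)\nu s^{p'/2}\log(2d)$ then, for each fixed $v\in\Sigma_s$, solving $\nu$ linear programs produces from $(\Gamma,\Gamma v,s)$ a vector $\hat v$ that satisfies $\|\hat v-v\|_1\leq4^{-\nu}\|v\|_1$ with probability at least $1-2^{-\nu}$.
\end{description}
\end{Theorem}

A vector in $\{0,1\}^d$ is recovered exactly by taking $\nu\sim\log(2s)$ in (2) and rounding. The proof of Theorem \ref{thm:upper} is in Appendix \ref{sec:upper}. It combines known devices: truncating the design \cite{FWZ}, regarding the affected measurements as corrupted \cite{LN}, and iterating on fresh samples (see, e.g., \cite{ZZZW}).

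\section{Proof of Theorem \ref{thm:main}}
The argument has three steps. First, a clique is encoded as a very sparse solution of a linear system that has no other moderately sparse solution, even an approximate one. Next, the equations of that system are combined at random into a vector $X$ that satisfies the small-ball condition, and for which almost all the measurements can be computed without knowing the clique. Finally, the few remaining measurements are absorbed by columns of the type used in \cite{Men}. Theorems \ref{thm:single} and \ref{thm:normalization} are proved at the end of the section.

Throughout, $k\geq3$ is fixed and $n$ exceeds a computable threshold that depends on $k$ and on the constants in the statement being proved. The symbol $o(1)$ refers to $n\to\infty$. The essential point is that \emph{no exponent of $n$ depends on $k$}.

We begin with a standard isolation argument in the spirit of \cite{VV}.

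\begin{Lemma} \label{lemma:isolation}
Suppose that there are a constant $c$ and a randomized algorithm that, for every $k\geq 3$ and $n\geq n_0(k)$, given a $k$-partite graph with at most $n$ vertices and exactly one $k$-clique, finds that clique in time $n^c$ with probability at least $1/4$. Then (H) is false.
\end{Lemma}

\proof Given any graph, take $k$ copies $V_1,...,V_k$ of its vertex set, and join vertices in different copies if they were adjacent. Let $n$ be the number of vertices, increased to the required threshold if necessary.

For $i=1,...,k$ in turn, choose $r$ uniformly in $\{1,...,\lceil\log_2n\rceil+1\}$ and keep each vertex of $V_i$ independently with probability $2^{-r}$. Suppose that $N_i\geq1$ vertices of $V_i$ belong to a $k$-clique before this step. One value of $r$ has $1/4<N_i2^{-r}\leq1/2$, and for that value exactly one of these vertices is kept with probability at least $1/8$. Hence, if there was a $k$-clique, exactly one remains with probability at least $(8\log_2n+16)^{-k}\geq1/n$.

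Repeat the experiment $10n$ times, run the algorithm for $n^c$ steps each time, and check its output.
\endproof

The main ingredient is the following lemma, which is proved in Section \ref{sec:key}. We write $f_1$ for the first standard basis vector of $\R^M$, and $h_T$ for the restriction of $h$ to a set of coordinates $T$.

\begin{Lemma} \label{lemma:key}
Fix an integer $b\geq1$ and let $K$ be the power of $2$ in $[n^b,2n^b)$. From a $k$-partite graph with at most $n$ vertices one can compute, in time $n^{c(b)}$, an integer $\Lambda\leq(\log n)^{c(k,b)}$ and a matrix $A\in\{-1,0,1\}^{M\times N}$ with $M,N\leq n^4K$ and at most $\Lambda$ nonzero entries in each column. If the graph has exactly one $k$-clique then $N\geq K$ and:
\begin{description}
\item{(1)} $Av=f_1$ for a $\Lambda$-sparse vector $v\in\{0,1\}^N$ from which the clique can be read off;
\item{(2)} for every $h\in\R^N$ and every set $T$ of at most $K$ coordinates,
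$$
\|h\|_1\leq\Lambda\bigl(\|Ah\|_1+\|h_{T^c}\|_1\bigr);
$$
\item{(3)} $AD$ has the exact reconstruction property of order $K$ for some diagonal matrix $D$ whose diagonal entries are $1$ or $\Lambda$.
\end{description}
\end{Lemma}

For the rest of the section the graph has exactly one $k$-clique, and $A$ and $v$ are as in Lemma \ref{lemma:key}. We allow $p=1$, in which case $1/p'=0$. We may assume that $p$ is rational, because a slight increase of $p>1$ shrinks ${\cal X}(p,\kappa_0)$ and preserves the strict inequalities on $\gamma$.

Let $J$ be the smallest integer with $2^J\geq n^4K$ and put $\Lambda_1=2\Lambda(J+1)$. Let $\eps_l$ be symmetric signs and let $\eta_l$ be $\{0,1\}$-valued with mean $2^{-l}$, all independent. Let $\xi\in\R^M$ and $\zeta\in\R^N$ be independent random vectors whose coordinates are independent copies of
$$
\sum_{l=0}^J2^l\eps_l\eta_l \ \ \ \ {\rm and} \ \ \ \ \sum_{l=\log_2K}^J2^l\eps_l\eta_l ,
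$$
respectively. Set
$$
Z=A^*\xi+\zeta .
$$
The two summands detect the two terms in part (2) of Lemma \ref{lemma:key}. Note that each coordinate of $\zeta$ is nonzero with probability at most $2/K$.

\begin{Lemma} \label{lemma:Z}
Each coordinate of $Z$ has $L_p$ norm at most $\Lambda_12^{J/p'}$. Moreover, for every $h\in\R^N$ and $u\in\R$,
$$
\Pr\bigl(|\inr{Z,h}+u|\geq\|h\|_1/\Lambda_1\bigr)\geq1/4 .
$$
\end{Lemma}

\proof A coordinate of $Z$ is a signed sum of at most $(\Lambda+1)(J+1)\leq\Lambda_1$ variables of the form $2^l\eps_l\eta_l$, and each of these has $L_p$ norm $2^{l/p'}$. This gives the first claim.

Let $h\neq0$. Denote by $(w^*_j)$ the non-increasing rearrangement of $(|w_j|)$, extended by zeros. Apply part (2) of Lemma \ref{lemma:key} to the $K$ largest coordinates of $h$ and sum over dyadic blocks:
$$
\frac{\|h\|_1}{\Lambda}\leq\sum_{l=0}^J2^l(Ah)^*_{2^l}+\sum_{l=\log_2K}^J2^lh^*_{2^l}.
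$$
One of the terms on the right is at least $\|h\|_1/\Lambda_1$. Since $\inr{Z,h}=\inr{\xi,Ah}+\inr{\zeta,h}$, there is therefore some $l$ for which the expansion of $\inr{Z,h}$ contains $2^l$ independent copies of $\eps_l\eta_l$, each with a coefficient of modulus at least $\|h\|_1/\Lambda_1$.

With probability $1-(1-2^{-l})^{2^l}\geq1/2$, one of these copies of $\eta_l$ equals $1$. Condition on everything except the sign attached to the first such copy. At least one of the two values of that sign gives the required inequality.
\endproof

We now replicate the coordinates of $Z$, which improves the ratio between the small-ball estimate and the $L_p$ norms. Let $B$ be the smallest power of $4$ with $\sqrt B\geq\Lambda_1^22^{J/p'}$. Write $t\in\R^{BN}$ as $(t^1,...,t^B)$ with $t^i\in\R^N$, and let $\Pi$ be the orthogonal projection onto the subspace $t^1=\cdots=t^B$. Let ${\cal E}$ be uniformly distributed in $\{-1,1\}^{BN}$.

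Next, let $Y\in\R^{d'}$ have iid coordinates distributed as Mendelson's variable $\eps\max\{1,\eta R\}$. Here $\eps$ is a symmetric sign, $\eta$ is an independent $\{0,1\}$-valued variable with mean $\delta$, $R\geq1$, and $\delta$ is the largest power of $2$ that does not exceed $R^{-p}$. The integers $R$ and $d'\geq0$ will be chosen below. With ${\cal E}$, $Z$ and $Y$ independent and $d=BN+d'$, define
\begin{equation} \label{eq:X}
X=\frac13\Bigl((I-\Pi){\cal E}+\frac{\Lambda_1}{\sqrt B}(Z,...,Z),\ Y\Bigr)\in\R^d .
\end{equation}
The vector $X$ has rational coordinates, and it can be sampled exactly from fair coins without knowing the clique.

\begin{Corollary} \label{cor:X}
The random vector \eqref{eq:X} belongs to ${\cal X}(p,\kappa_0)$.
\end{Corollary}

\proof The coordinates of $(I-\Pi){\cal E}$ are bounded by $2$, those of $\Lambda_1Z/\sqrt B$ have $L_p$ norm at most $1$, and those of $Y$ have $L_p$ norm at most $2$. Hence $\|x_j\|_{L_p}\leq1$.

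Let $(t,t')\in\R^{BN}\times\R^{d'}$ be a unit vector and put $h=\sum_it^i$. Then
$$
3\inr{X,(t,t')}=\frac{\Lambda_1}{\sqrt B}\inr{Z,h}+\Bigl(\inr{{\cal E},(I-\Pi)t}+\inr{Y,t'}\Bigr)=S_1+S_2,
$$
where $S_1$ and $S_2$ are independent and symmetric.

Suppose first that $\|\Pi t\|_2\geq1/\sqrt2$. Since $\|\Pi t\|_2=\|h\|_2/\sqrt B\leq\|h\|_1/\sqrt B$, Lemma \ref{lemma:Z} shows that $|S_1+S_2|\geq1/\sqrt2$ with probability at least $1/4$.

Otherwise, conditionally on the moduli of the coordinates of $Y$, the variable $S_2$ is a Rademacher sum of variance at least $1/2$. By the Paley--Zygmund inequality, $|S_2|\geq1/(2\sqrt2)$ with probability at least $3/16$. By the symmetry of $S_1$, the same bound holds for $|S_1+S_2|$ with probability at least $3/32$. Both $1/(6\sqrt2)$ and $3/32$ exceed $\kappa_0$.
\endproof

Put $s=2B\Lambda$ and $\bar v=(v,...,v,0)\in\R^{BN}\times\R^{d'}$. The vector $\bar v$ is $(s/2)$-sparse, and
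\begin{equation} \label{eq:s}
s\leq n^{2(b+4)/p'+o(1)} .
\end{equation}
Since $Av=f_1$,
$$
\inr{X,\bar v}=\tfrac13\Lambda_1\sqrt B\bigl(\xi_1+\inr{\zeta,v}\bigr).
$$
When sampling the $i$-th row of $\Gamma$, we record the number $y_i=\frac13\Lambda_1\sqrt B\xi_1$. This does not require knowledge of $v$. The error vector $z=y-\Gamma\bar v$ satisfies
\begin{equation} \label{eq:errors}
\Pr(z_i\neq0)\leq\frac{2\Lambda}{K}\leq n^{-b+o(1)} \ \ \ \ {\rm and} \ \ \ \ |z_i|\leq\Lambda_1\sqrt B\,\Lambda2^{J+1}\leq n^{2b+9}.
\end{equation}

\vskip0.3cm
\noindent{\bf Completion of the proof of Theorem \ref{thm:main}.} Suppose that an algorithm with the stated property exists. We may assume that $\gamma\geq1$ is rational and that $C$ is an integer. Since $\gamma-1<p'/2$, we can fix $b$, independently of $k$, so that $2(\gamma-1)(b+4)/p'<b-1$. Set
$$
R=n^{(C+3)(3b+9)}, \ \ \ \ d'=n/\delta \ \ \ \ {\rm and} \ \ \ \ m=\lceil Cs^\gamma\log^Cd\rceil .
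$$
Then $d$ is bounded by a power of $n$ that does not depend on $k$. By \eqref{eq:s},
$$
m\leq sn^{b-1+o(1)}\leq n^{3b+9}.
$$
Sample $(\Gamma,y)$ as above. Each of the following two events has probability $1-o(1)$.
\begin{description}
\item{(a)} The set $I=\{i:z_i\neq0\}$ has at most $s/2$ elements. Indeed, $\E|I|\leq sn^{-1+o(1)}$ by \eqref{eq:errors}.
\item{(b)} For every row $i$ there is an index $j(i)$ among the last $d'$ columns for which $|\Gamma_{i,j(i)}|=R/3$, while all other entries of that column have modulus $1/3$. Indeed, these columns are independent, and each is suitable for $i$ with probability $\delta(1-\delta)^{m-1}\geq\delta/2$. The event therefore fails with probability at most $m\exp(-n/2)$.
\end{description}
On their intersection, the vector
$$
w=\bar v+\sum_{i\in I}\frac{z_i}{\Gamma_{i,j(i)}}\,e_{j(i)}
$$
is $s$-sparse. The $i$-th term of the sum contributes exactly $z_i$ to the $i$-th coordinate of $\Gamma w$, and $\pm z_i/R$ to each of the other coordinates. Hence
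$$
\|y-\Gamma w\|_\infty\leq\sigma, \ \ \ \ {\rm where} \ \ \ \sigma=mn^{2b+9}/R,
$$
and the choice of $R$ gives $m^C\sigma<1/2$.

Run the algorithm on $(\Gamma,y,s,\sigma)$. The matrix $\Gamma$ is generated by $X$, so by Corollary \ref{cor:X} the algorithm achieves stable reconstruction for $\Gamma$ with probability at least $1/2$. That guarantee is uniform over $\Sigma_s$, so it applies to $w$ even though $w$ depends on $\Gamma$. Thus, with probability at least $\frac23(\frac12-o(1))\geq\frac14$, the output is at distance less than $1/2$ from $w$. Rounding its first $N$ coordinates gives $v$, and hence the clique.

The total running time is a power of $n$ that does not depend on $k$. By Lemma \ref{lemma:isolation}, this contradicts (H).
\endproof

\noindent{\bf Proof of Theorem \ref{thm:single}.} Take $d'=0$, so that $d=BN$.

If $p>1$, we may assume that $\gamma>0$ is rational. Choose $b$ so that $2\gamma(b+4)/p'<b-1$, and set $m=\lceil Cs^\gamma\log^Cd\rceil$.

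If $p=1$, we may assume that $\theta<1$. Here $s=n^{o(1)}$ and $n^b\leq d\leq n^{b+5}$, so $s\leq d^\theta$. Choose $b$ so that $(1-\theta)(b+5)<b-1$, and set $m=n^{b-1}\geq d^{1-\theta}$.

In both cases $m\leq n^{b-1+o(1)}$, and \eqref{eq:errors} shows that $y=\Gamma\bar v$ with probability $1-o(1)$. An algorithm that performs the task would therefore compute $\bar v$ from $(\Gamma,y,s)$ with probability at least $1/2-o(1)$. By Lemma \ref{lemma:isolation}, this contradicts (H).
\endproof

\noindent{\bf Proof of Theorem \ref{thm:normalization}.} Take $b\geq4/\theta$. Then $N\leq K^{1+\theta}$, so $K\geq N^{1-\theta}$, and $A$ is normalizable by part (3) of Lemma \ref{lemma:key}. Also, $\Lambda\leq N^\theta$. An algorithm as in the theorem would compute $v$ from $(A,f_1)$, which again contradicts (H). The last assertion follows because basis pursuit runs in polynomial time.
\endproof

\section{Proof of Lemma \ref{lemma:key}} \label{sec:key}
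Writing the consistency of local choices as linear equations goes back to \cite{ABSS}; see \cite{BBE} for parameterized versions. The difficulty is that the equations can be satisfied by a superposition of false choices. We separate such choices by tagging each one with a hash of the whole clique. Additive hashes indexed by a grid appear in \cite{Lin}, and the use of almost injective projections is the idea behind smooth label cover \cite{Khot}. What allows $K$ to be much larger than $\Lambda$ here is that the hashes come from a lossless expander of polylogarithmic degree. The passage from expansion to $\ell_1$ inequalities is modelled on \cite{BGIKS}.

We use the following theorem of Kalev and Ta-Shma, which builds on \cite{GUV}.

\begin{Theorem}[\cite{KT}] \label{thm:KT}
Let $q$ be a prime and let $15\leq\ell<\ell'<q$. For every set $S$ of polynomials over $\F_q$ of degree less than $\ell'$,
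$$
\sum_{a\in\F_q}\bigl|\{(f(a),f'(a),...,f^{(\ell-1)}(a)):f\in S\}\bigr|\geq\Bigl(q-\frac{\ell'(\ell+1)}{2}(q|S|)^{\frac1{\ell+1}}\Bigr)|S| .
$$
\end{Theorem}

Set $\rho=1/(32k^2)$. Let $q$ be a prime between $(\log n)^{6b+12}$ and twice that number, and let $\ell$ be the smallest integer with $q^\ell\geq nK$. For large $n$ we have $15\leq\ell\leq\log n-1$, $2\ell<q$ and $q^{\ell+1}\leq n^{b+2}$. If $|S|\leq K/\rho$ then $q|S|\leq q^{\ell+1}/\sqrt n$, and therefore
$$
\ell(\ell+1)(q|S|)^{\frac{1}{\ell+1}}\leq(\log n)^2q^{1-\frac{1}{2b+4}}\leq\frac{q}{\log n}\leq\rho q .
$$

Let $W$ be the space of polynomials over $\F_q$, in a variable $u$, of degree less than $\ell$. For $a\in\F_q$ and $\alpha\in W$, let $\phi_a(\alpha)\in W$ be the remainder of $u^\ell\alpha$ modulo $(u-a)^\ell$. Note that $\phi_0=0$. For $r\in W$, the remainder of $r+u^\ell\alpha$ is $r+\phi_a(\alpha)$, and it determines the derivatives of $r+u^\ell\alpha$ at $a$ of order less than $\ell$. Theorem \ref{thm:KT} with $\ell'=2\ell$ shows that for every $S\subset W^2$ with $|S|\leq K/\rho$,
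\begin{equation} \label{eq:expansion}
\frac1q\sum_{a\in\F_q}\bigl|\{r+\phi_a(\alpha):(r,\alpha)\in S\}\bigr|\geq(1-\rho)|S| .
\end{equation}

\vskip0.3cm
We can now define $A$. Let $V_1,...,V_k$ be the parts of the graph, let $E_{ij}$ be the set of edges between $V_i$ and $V_j$, and identify the vertices with distinct elements of $W$. A \emph{plane of direction $\{i,j\}$} is a subset of $\F_q^k$ obtained by fixing the other $k-2$ coordinates. There are $s_0=\binom k2q^{k-2}$ planes in all.

The columns of $A$ are indexed by the triples $(P,r,\alpha\beta)$, where $P$ is a plane of direction $\{i,j\}$, $r\in W$, and $\alpha\beta\in E_{ij}$ with $\alpha\in V_i$ and $\beta\in V_j$. For $a\in\F_q^k$ and $z\in W$, the \emph{cell} $U(a,z)$ over the point $a$ is the set of columns that satisfy
$$
a\in P \ \ \ \ {\rm and} \ \ \ \ r+\phi_{a_i}(\alpha)+\phi_{a_j}(\beta)=z .
$$
A column lies in exactly $q^2$ cells, one over each point of its plane. A cell contains exactly one column for each edge of the graph, so the restriction $h_U$ of $h\in\R^N$ to a cell $U$ may be viewed as a function on the edges. For any function $f$ on the edges, let $f(\alpha,V_j)$ be the sum of $f$ over the edges that join the vertex $\alpha$ to $V_j$.

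The coordinates of $Ah$ are of two kinds.
\begin{description}
\item{$\bullet$} For each cell $U$, each $i$, each $\alpha\in V_i$ and each pair $j<j'$ of indices other than $i$, there is a coordinate
$$
h_U(\alpha,V_j)-h_U(\alpha,V_{j'}).
$$
\item{$\bullet$} Let $P_0$ be the plane of direction $\{1,2\}$ through the origin. For each $w\in W$ there is a coordinate
$$
\sum_{\alpha\beta\in E_{12}}h(P_0,w,\alpha\beta).
$$
The coordinate with $w=0$ is listed first.
\end{description}
The entries of $A$ belong to $\{-1,0,1\}$, and each column has at most $\Delta=2kq^2$ nonzero entries. Since $|W|\leq qnK$, we have $M,N\leq n^4K$ for large $n$, and $N\geq|W|\geq K$ if the graph has an edge. Put $\Lambda=4s_0\Delta$.

For a function $f$ on the edges define its \emph{excess} by
$$
\ex(f)=\sum_{i<j}\bigl(\|f_{E_{ij}}\|_1-\|f_{E_{ij}}\|_\infty\bigr).
$$
It measures how far $f$ is from selecting a single edge in each $E_{ij}$. The next lemma shows that the total excess of a small family of cells is small.

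\begin{Lemma} \label{lemma:excess}
Let ${\cal U}$ be a family of cells with at most $K$ members over each point of $\F_q^k$. Then for every $h\in\R^N$,
$$
\sum_{U\in{\cal U}}\ex(h_U)\leq4\rho q^2\|h\|_1 .
$$
\end{Lemma}

\proof Fix a plane $P$ of direction $\{i,j\}$. Let $S$ be a set of columns of $P$, viewed as triples $(r,\alpha,\beta)$.

Assume first that $|S|\leq K/\rho$. Apply \eqref{eq:expansion} separately for each $\beta$: on average over $a_i$, the image of $S$ under $(r,\alpha,\beta)\mapsto(r+\phi_{a_i}(\alpha),\beta)$ has at least $(1-\rho)|S|$ elements. Apply \eqref{eq:expansion} to that image and average over $a_j$. It follows that $S$ meets at least $(1-2\rho)q^2|S|$ cells. Since $\sum_U|S\cap U|=q^2|S|$,
\begin{equation} \label{eq:collisions}
\sum_U(|S\cap U|-1)_+\leq2\rho q^2|S|,
\end{equation}
where the sum is over all the cells.

If $|S|>K/\rho$, split $S$ into at most $2\rho|S|/K$ sets $S'$, each of cardinality at most $K/\rho$. At most $Kq^2$ members of ${\cal U}$ lie over $P$, so \eqref{eq:collisions} gives $\sum_{U\in{\cal U}}|S'\cap U|\leq2\rho q^2|S'|+Kq^2$. Summing over $S'$, we find that for $S$ of any cardinality,
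$$
\sum_{U\in{\cal U}}(|S\cap U|-1)_+\leq4\rho q^2|S| .
$$

Take $S$ to be the set of columns of $P$ on which $|h|>\lambda$, and integrate over $\lambda>0$. For a cell $U$ over a point of $P$, the integral of $(|S\cap U|-1)_+$ is the $\{i,j\}$ term of $\ex(h_U)$. The claim follows by summing over the planes.
\endproof

Assume from now on that $\alpha_1^*,...,\alpha_k^*$ is the only $k$-clique. Call a vertex \emph{false} if it does not belong to that clique, and an edge false if it has a false endpoint. Write $f^\circ$ for the restriction of $f$ to the false edges.

\begin{Lemma} \label{lemma:local}
Let $f$ be a function on the edges, and suppose that $|f(\alpha,V_j)-f(\alpha,V_{j'})|\leq\omega$ for all $i$, all $\alpha\in V_i$ and all $j,j'\neq i$. Then
$$
\|f^\circ\|_1\leq2k^2\bigl(\omega+\ex(f^\circ)\bigr).
$$
\end{Lemma}

\proof Put $\mu=\omega+\ex(f^\circ)$. Obtain $g$ from $f^\circ$ by keeping one entry of largest modulus in each $E_{ij}$, so that $\|f^\circ-g\|_1=\ex(f^\circ)$. All the edges at a false vertex are false, and hence
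\begin{equation} \label{eq:balance}
|g(\alpha,V_j)-g(\alpha,V_{j'})|\leq\mu \ \ \ \ {\rm for \ every \ false \ vertex \ } \alpha .
\end{equation}
It suffices to show that $\|g\|_\infty\leq3\mu$, because then $\|f^\circ\|_1\leq3\binom k2\mu+\mu\leq 2k^2\mu$.

Suppose that $|g|>3\mu$ on some edge. That edge has a false endpoint, say $\alpha_1\in V_1$. By \eqref{eq:balance}, for each $j\neq1$ the edge of $E_{1j}$ selected by $g$ has the form $\alpha_1\alpha_j$, and $|g(\alpha_1\alpha_j)|>2\mu$. We claim that $\alpha_1,...,\alpha_k$ is a clique. Since $\alpha_1$ is false, this contradicts uniqueness.

Let $i,j\neq1$ be distinct. If neither $\alpha_i$ nor $\alpha_j$ is false, they are adjacent. So assume that $\alpha_i$ is false. By \eqref{eq:balance}, the selected edge of $E_{ij}$ has the form $\alpha_i\beta$, and $|g(\alpha_i\beta)|>\mu$. It remains to see that $\beta=\alpha_j$.
\begin{description}
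\item{$\bullet$} If $\beta$ is false then $g(\beta,V_1)\neq0$ by \eqref{eq:balance}, so $\beta$ lies on the selected edge of $E_{1j}$.
\item{$\bullet$} If $\alpha_j$ is false then $g(\alpha_j,V_i)\neq0$ by \eqref{eq:balance}, so $\alpha_j$ lies on the selected edge of $E_{ij}$.
\item{$\bullet$} If neither is false, both are equal to $\alpha_j^*$.
\end{description}
In each case $\beta=\alpha_j$.
\endproof

\noindent{\bf Proof of Lemma \ref{lemma:key}.} Let $Q$ be the set of columns whose edge belongs to the clique, and write $h^\circ=h_{Q^c}$. The elements of $Q$ can be listed as
$$
[P,w]=\Bigl(P,\ w+\sum_{l\neq i,j}\phi_{a_l}(\alpha_l^*),\ \alpha_i^*\alpha_j^*\Bigr), \ \ \ \ w\in W,
$$
where $P$ has direction $\{i,j\}$ and $(a_l)_{l\neq i,j}$ are its fixed coordinates. For every $a\in P$, the column $[P,w]$ lies in the cell
\begin{equation} \label{eq:true-cell}
U\Bigl(a,\ w+\sum_{l=1}^k\phi_{a_l}(\alpha_l^*)\Bigr),
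\end{equation}
which does not depend on the choice of the plane $P$ through $a$. Since $\phi_0=0$, we also have $[P_0,w]=(P_0,w,\alpha_1^*\alpha_2^*)$.

Let $v$ be the indicator of the $s_0$ columns $[P,0]$. In each cell, $v_U$ is either zero or the indicator of the edges of the clique. Thus the coordinates of $Av$ of the first kind vanish, and $Av=f_1$. This proves (1).

Parts (2) and (3) follow from two inequalities. First, let $g$ be supported on $Q$. Call two planes neighbours if they intersect and their directions share exactly one index. Any two planes through a common point are joined by a path of neighbours, and any two points that differ in one coordinate lie in a common plane. Hence every plane $P$ is joined to $P_0$ by a simple path of neighbours.

Now $g[P_0,w]$ is a coordinate of $Ag$. By \eqref{eq:true-cell}, so is $\pm(g[P',w]-g[P'',w])$ whenever $P'$ and $P''$ are neighbours. Distinct pairs of neighbours, and distinct values of $w$, give distinct coordinates. Summing along the path and over $w$ shows that $\sum_w|g[P,w]|\leq\|Ag\|_1$ for every $P$. Taking $g=h_Q=h-h^\circ$, we obtain
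\begin{equation} \label{eq:true-part}
\|h_Q\|_1\leq s_0\|Ah_Q\|_1\leq s_0\|Ah\|_1+s_0\Delta\|h^\circ\|_1 .
\end{equation}

Second, let $|T|\leq K$ and let ${\cal U}$ be the family of cells that meet $T$. It has at most $K$ members over each point. Apply Lemma \ref{lemma:local} to $h_U$ for each $U\in{\cal U}$, with $\omega$ equal to the $\ell_1$ norm of the coordinates of $Ah$ attached to $U$. Then apply Lemma \ref{lemma:excess} to $h^\circ$. This gives
$$
q^2\|h^\circ_T\|_1\leq\sum_{U\in{\cal U}}\|h^\circ_U\|_1\leq2k^2\|Ah\|_1+8k^2\rho q^2\|h^\circ\|_1 ,
$$
and since $2k^2\leq q^2$,
\begin{equation} \label{eq:false-part}
\|h_T^\circ\|_1\leq\|Ah\|_1+\tfrac14\|h^\circ\|_1 .
\end{equation}

It follows from \eqref{eq:false-part} that $\|h^\circ\|_1\leq\frac43(\|Ah\|_1+\|h_{T^c}\|_1)$. Together with \eqref{eq:true-part}, this proves (2).

For (3), let $D$ have the diagonal entry $\Lambda$ on $Q$ and $1$ elsewhere. A nonzero vector in the kernel of $AD$ has the form $t=D^{-1}h$ with $Ah=0$, and $h^\circ\neq0$ by \eqref{eq:true-part}. For $|T|\leq K$, \eqref{eq:true-part} and \eqref{eq:false-part} give
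$$
\|t_T\|_1\leq\Lambda^{-1}\|h_Q\|_1+\|h_T^\circ\|_1\leq\tfrac12\|h^\circ\|_1<\tfrac34\|h^\circ\|_1\leq\|t_{T^c}\|_1 .
$$
This is the null space property of order $K$, which is equivalent to the exact reconstruction property of that order \cite[Chapter 4]{FR}.
\endproof

\newpage
\appendix
\section{Proof of Theorem \ref{thm:upper}} \label{sec:upper}
For $\tau\geq1$, let $\bar X$ and $\bar\Gamma$ be obtained from $X$ and $\Gamma$ by replacing every entry of modulus larger than $\tau$ by zero. Both parts use the linear program
\begin{equation} \label{eq:LP}
\min_{t\in\R^d}\ \lambda\|t\|_1+\frac1m\|y-\bar\Gamma t\|_1 .
\end{equation}
Set $\mu=\max\{\tau^{1-p},\tau^{-p/2}\}$ and
$$
\Psi=\sup_{\|h\|_1\leq1}\Bigl|\frac1m\|\bar\Gamma h\|_1-\E|\inr{\bar X,h}|\Bigr| .
$$
The small-ball condition gives $\E|\inr{X,h}|\geq\kappa^2\|h\|_2$, and the moment condition gives $\E|x_j-\bar x_j|\leq\tau^{1-p}$. Therefore, for every $h\in\R^d$,
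\begin{equation} \label{eq:lower}
\kappa^2\|h\|_2\leq\frac1m\|\bar\Gamma h\|_1+(\mu+\Psi)\|h\|_1 .
\end{equation}

Suppose that $m\geq6\tau^p\log(2d)$. For $\|h\|_1\leq1$, the variable $|\inr{\bar X,h}|$ is bounded by $\tau$ and has second moment at most $\max\{1,\tau^{2-p}\}=\mu^2\tau^p$. By symmetrization, contraction and Bernstein's inequality (see \cite{BLM}),
$$
\E\Psi\leq\frac4m\E\max_j\Bigl|\sum_{i=1}^m\eps_i\bar\Gamma_{ij}\Bigr|\leq c_1\Bigl(\mu\sqrt{\frac{\tau^p\log(2d)}m}+\frac{\tau\log(2d)}m\Bigr)\leq c_2\mu .
$$
Talagrand's concentration inequality then shows that $\Psi\leq c_3\mu$ with probability at least $1-1/(2d)$. Here $c_1,c_2$ and $c_3$ are absolute constants.

\vskip0.3cm
\noindent{\bf Proof of (1).} Take $\lambda=\kappa^2/(4\sqrt s)$ and $\tau^p=Ls^{1+p'/2}$, where $L=L(p,\kappa)$ is large enough to ensure that
$$
(1+c_3)\mu+4(s\tau^{-p})^{1/p'}\leq\lambda .
$$
By Chernoff's inequality and the union bound, with probability at least $1-1/(2d)$ every column satisfies $\sum_i\min\{|\Gamma_{ij}|^p,\tau^p\}\leq2m$. Assume that this holds and that $\Psi\leq c_3\mu$. Then $\|\bar\Gamma e_j\|_p^p\leq2m$, and at most $2m\tau^{-p}$ entries of each column are truncated.

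Let $v\in\Sigma_s$, and let $I$ be the set of rows in which a column from the support of $v$ is truncated. Then $|I|\leq2sm\tau^{-p}$, and by H\"older's inequality,
\begin{equation} \label{eq:outliers}
\frac1m\|(\bar\Gamma h)_I\|_1\leq2(s\tau^{-p})^{1/p'}\|h\|_1 \ \ \ \ {\rm for \ every \ } h\in\R^d .
\end{equation}
Suppose that $\|y-\Gamma v\|_\infty\leq\sigma$, and let $v+h$ solve \eqref{eq:LP}. Outside $I$, the coordinates of $y-\bar\Gamma v$ have modulus at most $\sigma$. Comparing the objective at $v+h$ and at $v$ therefore gives
$$
\lambda\bigl(\|h\|_1-2\sqrt s\|h\|_2\bigr)+\frac1m\bigl(\|\bar\Gamma h\|_1-2\|(\bar\Gamma h)_I\|_1\bigr)\leq2\sigma .
$$
By \eqref{eq:lower}, \eqref{eq:outliers} and the choice of $L$, the left-hand side is at least $\kappa^2\|h\|_2/2$. Hence $\|h\|_2\leq4\sigma/\kappa^2$.
\endproof

\noindent{\bf Proof of (2).} Take $\tau^p=Ls^{p'/2}$ and $\lambda=\mu=L^{-1/p'}s^{-1/2}$. Split the rows into $\nu$ batches, each of size at least $6\tau^p\log(2d)$. Below, $\Gamma$, $m$ and $\Psi$ refer to the current batch.

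Start from $t=0$. Given the current $t\in\Sigma_s$, put $r=v-t$ and solve \eqref{eq:LP} for the available data $y=\Gamma r$. Call the solution $r+h$. Replace $t$ by a best $s$-term approximation $t'$ of $t+r+h=v+h$. Then $r'=v-t'$ is $2s$-sparse and $\|r'\|_2\leq2\|h\|_2$.

Let $F=\mu\|r\|_1+m^{-1}\|(\Gamma-\bar\Gamma)r\|_1$ be the value of the objective at $r$. By optimality and the triangle inequality, $\mu\|h\|_1+m^{-1}\|\bar\Gamma h\|_1\leq2F$. Thus \eqref{eq:lower} gives
$$
\|r'\|_1\leq2\sqrt{2s}\,\|h\|_2\leq4\sqrt{2s}\,\kappa^{-2}(1+\Psi/\mu)F .
$$
The current batch is independent of $r$, so $\E(F|r)\leq2\mu\|r\|_1$. By the Cauchy--Schwarz inequality,
$$
\E\bigl(\|r'\|_1^{1/2}\,\big|\,r\bigr)\leq\bigl(c_4\kappa^{-2}L^{-1/p'}\|r\|_1\bigr)^{1/2}\leq\tfrac14\|r\|_1^{1/2}
$$
for a suitable $L=L(p,\kappa)$. After $\nu$ rounds, $\E\|\hat v-v\|_1^{1/2}\leq4^{-\nu}\|v\|_1^{1/2}$, and the claim follows from Markov's inequality.
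\endproof

\end{document}
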